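# Spanning Trees Are Within Eight Bits of Optimal for Deterministic Anonymous Communication under Independent Edge Eavesdropping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Zheng's model of low-latency anonymous communication, in which a network computes an OR while an eavesdropper tries to identify the one node holding "1". For deterministic algorithms and independently tapped edges, we determine the least expected leakage up to an additive constant. On every connected graph, for every prior and all tapping probabilities, no deterministic algorithm beats convergecast on the best spanning tree by as much as 8 bits. The constant cannot be replaced by $o(1)$. With a uniform prior, tapping probability $p>0$ and maximum degree $\Delta\ge3$, every deterministic algorithm on $n$ nodes leaks at least $\log n-O(p^{-1}\log\Delta)$ bits in expectation. We also determine, to within 8 bits, the deterministic trade-off between leakage and idle traffic when message contents are hidden.

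## 1 Introduction

An anonymous communication system should deliver a message without revealing who sent it. Since Chaum's mixes [4] and DC-nets [5], many such systems have been designed, and it is natural to ask how much any of them must reveal on a given network.

Zheng [12] posed this question for an abstract system, a distributed OR algorithm. Suppose that the sender is uniform among $n$ nodes and each edge is tapped independently with probability $p$. Theorems 3.8 and 3.6 of [12] bound the expected leakage of every deterministic algorithm from below by

$$p\log n\qquad\text{and}\qquad-\log\Big(\frac1{n^2}\sum_{u,v}(1-p)^{d_G(u,v)}\Big),\tag{1}$$

respectively. The first bound is asymptotically tight on complete graphs. The best upper bound in [12] comes from convergecast along a spanning tree. That paper leaves open the optimal leakage on general graphs, and asks whether any deterministic algorithm does better than convergecast.

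Other impossibility results concern different models or metrics. Bojja Venkatakrishnan, Fanti and Viswanath [2] bound the precision and recall of spy nodes. Guerraoui et al. [8] relate the differential privacy of gossip to connectivity. Das et al. [6] prove a trade-off among anonymity, latency and bandwidth; see [9] for a survey of such bounds. To our knowledge, (1) has remained the best result for deterministic algorithms in Zheng's model.

### 1.1 Modeling

**System.** We keep the model of [12]. Computation is synchronous, and there is no bound on message length or local computation. Thus an algorithm may code across several paths, signal by timing or silence, and send dummy messages. All our lower bounds are for deterministic algorithms.

**Adversary.** The adversary is passive, knows the algorithm, and sees the traffic on a random set of edges. We generalize [12] by allowing an arbitrary prior on the sender and a different tapping probability on each edge.

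### 1.2 Contribution

Let $\Lambda^*$ be the expected leakage of convergecast on the best spanning tree. Our main result, Theorem 3.7, says that under independent tapping every deterministic OR algorithm has expected leakage at least

$$\Lambda^*-c_0,\qquad c_0=5+2\log\mathrm e<7.89.$$

Since $\Lambda^*$ is attained, no lower bound can exceed this one by more than $c_0$ on any instance. The same holds, with one more bit of slack, for $k$ uniformly drawn edges. Theorem 5.1 shows that trees can be beaten by a positive constant on arbitrarily large graphs. Together these answer Zheng's question: better deterministic algorithms exist, but they save fewer than 8 bits.

Theorem 3.8 gives an explicit bound for a uniform prior and a common tapping probability. For example, take $p=0.1$ and a cubic graph of diameter $(1+o(1))\log n$, as almost all cubic graphs are [3]. For large $n$, both bounds in (1) are below $0.16\log n$, while ours exceeds $\log n-13$. Theorem 4.1 extends these results to an adversary who sees only whether messages are sent.

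The proof compares each execution with the all-zero execution and orders the differences by time. Using the earliest observation is the idea of the first-spy estimator [2, 7]. We also use pair counting with Jensen's inequality as in [12, Theorem 3.6], the merging of flows under concave costs as in Zangwill [11], and dynamic programming [1]. The main work is to turn the branching spread of an arbitrary algorithm into walks, and the walks into one tree, at a loss independent of the graph and the probabilities.

## 2 Preliminaries

### 2.1 Computational Model

We work in the $\mathsf{LOCAL}$ model [10] on a connected graph $G=(V,E)$ with $n\ge2$ nodes and $m$ edges. Every node knows $G$, its own name and its input bit. In each round it may send one message to each neighbor. Silence counts as the empty message. An *OR algorithm* with nonempty target set $T\subseteq V$ makes every node of $T$ output the OR of all inputs in finitely many rounds.

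Fix a deterministic OR algorithm $\Pi$ and a node $t\in T$. The *idle execution* $\eta_0$ has all inputs 0. In the execution $\eta_v$, only the *initiator* $v$ has input 1.

**Consistency.** Suppose a node has the same input in two executions. If the messages sent to it before round $\tau$ agree, then the messages it sends in round $\tau$ agree. If all messages sent to it agree, then its outputs agree. This is immediate from determinism [12, Theorem 2.1].

### 2.2 Threat Model and Anonymity Metric

We write $\log$ for the binary logarithm and $\ln$ for the natural one. The initiator $X$ has distribution $\mu$ on $V$. Unless stated otherwise, the set $\mathbf F$ of *tapped* edges contains each edge $e$ with probability $p_e$, independently of the other edges and of $X$. Put $q_e=1-p_e$.

**Definition 2.1 (Anonymity Leakage [12]).** For $F\subseteq E$, let $O_F$ be the record of all messages on the edges of $F$ in $\eta_X$, with their rounds and directions. The leakage is the mutual information $\Phi^\Pi(F)=\mathrm I(X;O_F)$. For deterministic $\Pi$ it equals $\mathrm H(O_F)$.

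**Definition 2.2.** For a spanning forest $Y$ of $G$, let

$$H_Y(F)=-\sum_C\mu(C)\log\mu(C),\qquad\Lambda(Y)=\mathbb E\,H_Y(\mathbf F),$$

where $C$ runs over the components of $Y-F$. Let $\Lambda^*$ be the minimum of $\Lambda(Y)$ over spanning trees.

Adding edges to a forest can only merge components. Hence $\Lambda^*\le\Lambda(Y)$ for every spanning forest $Y$.

**Convergecast.** Root a spanning tree $Y$ at $t$. On a fixed schedule, each node sends its parent the OR of its subtree. The root then broadcasts the result down the tree. The traffic on a tree edge reveals exactly which side of that edge contains $X$. So $O_F$ reveals exactly the component of $X$ in $Y-F$, and the leakage is $H_Y(F)$. (The expression printed in [12, Section 5.1] is the remaining uncertainty $\log n-H_Y(F)$.)

## 3 Lower Bound of Anonymity Leakage

### 3.1 Deviations from the Idle Execution

An *event* is a triple $z=(\tau,x,y)$, where $\tau$ is a round and $xy\in E$. Its *tail* is $x$ and its *head* is $y$. It is tapped when its edge is, and we put $p_z=p_{xy}$ and $q_z=1-p_z$. Order events by round, breaking ties by a fixed order on the pairs $(x,y)$. Add a last event $\bot$ with tail $t$, which is always tapped, so $p_\bot=1$.

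An event $(\tau,x,y)$ *deviates for $v$* if the message from $x$ to $y$ in round $\tau$ differs between $\eta_v$ and $\eta_0$. Let $\sigma_v$ consist of $\bot$ and the earliest deviating event on each edge that has one. Its members lie on distinct edges, so they are tapped independently.

**Lemma 3.1.** *For every $z\in\sigma_v$, some increasing sequence of events of $\sigma_v$, all earlier than $z$, forms a walk from $v$ to the tail of $z$. The walk may be empty.*

*Proof.* Call $x\ne v$ *reached* if it is the head of a deviating event, and let $\pi(x)$ be the earliest such event. By consistency, if a deviating event has tail $x\ne v$, then $x$ is reached and $\pi(x)$ lies in a strictly earlier round. So no deviating event on the edge of $\pi(x)$, in either direction, precedes $\pi(x)$. Hence $\pi(x)\in\sigma_v$.

If $t\neq v$, then $t$ is reached, because its outputs in $\eta_v$ and $\eta_0$ differ. Now start at the tail of $z$ and repeatedly move from $x$ to the tail of $\pi(x)$. The rounds strictly decrease, and the process can end only at $v$. ∎

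Let $S_v$ be the set of tapped members of $\sigma_v$, and define

$$K_v=\{u:S_u=S_v\},\qquad h=-\mathbb E\ln\mu(K_X).$$

Thus $h$ is the entropy of $S_X$ given $\mathbf F$, in nats. The adversary can compute $S_X$ by comparing its observation with $\eta_0$. Therefore

$$h\le(\ln2)\,\mathbb E\,\Phi^\Pi(\mathbf F).\tag{2}$$

Through Lemma 3.5 we assume that $\mu(v)>0$ for all $v$ and $0<p_e<1$ for all $e$. For $z\in\sigma_v$ define

$$s(v,z)=\prod_{z'\in\sigma_v,\ z'<z}q_{z'},\qquad w(z)=\sum_{u:\,z\in\sigma_u}\mu(u)\sqrt{s(u,z)}.$$

Since $(1-q)\sqrt s\le2(\sqrt s-\sqrt{qs})$, telescoping along each $\sigma_v$ gives

$$\sum_zp_zw(z)\le2,\tag{3}$$

where $z$ runs over $\bigcup_v\sigma_v$.

**Lemma 3.2.** *Let $\gamma(v)=\mathbb E\min_{z\in S_v}\ln\dfrac{w(z)}{s(v,z)}$. Then $\sum_v\mu(v)\gamma(v)\ge-h-\ln2$.*

*Proof.* Let $z\in\sigma_u\cap\sigma_v$. Let $E_u$ and $E_v$ be the sets of edges of the events preceding $z$ in $\sigma_u$ and $\sigma_v$. If $S_u=S_v$, then no edge of $E_u\setminus E_v$ is tapped. These edges differ from the edge of $z$, so

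$$\Pr(z\in S_v,\ S_u=S_v)\le p_z\prod_{e\in E_u\setminus E_v}q_e\le p_z\min\Big\{1,\frac{s(u,z)}{s(v,z)}\Big\}\le p_z\sqrt{\frac{s(u,z)}{s(v,z)}}.$$

If $z\notin\sigma_u$, this probability is zero. Consequently,

$$\mathbb E\Big[\mu(K_X)\sum_{z\in S_X}\frac{s(X,z)}{w(z)}\Big]\le\sum_z\frac{p_z}{w(z)}\sum_{u,v:\,z\in\sigma_u\cap\sigma_v}\mu(u)\mu(v)\sqrt{s(u,z)s(v,z)}=\sum_zp_zw(z)\le2.$$

Replace the sum over $S_X$ by its largest term and apply Jensen's inequality. This gives $-h-\sum_v\mu(v)\gamma(v)\le\ln2$. ∎

### 3.2 From Deviations to Walks

The events of $\sigma_v$ may branch in many directions. We next replace them by a single walk for each $v$.

**Definition 3.3 (Routing Scheme).** A *routing scheme* has finitely many *elements* $z$, each with a weight $w(z)>0$. They are of two kinds.

- A *link* is a copy of an arc of $G$, that is, of a directed edge. It inherits the arc's tail, head and probabilities $p_z,q_z$. An arc may have several copies. The links are totally ordered.
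- A *stop* sits at a node, called its tail, and has $p_z=1$ and $q_z=0$.

Each node $v$ has a *route* $z_1,\dots,z_k$. Here $z_k$ is a stop, and $z_1<\dots<z_{k-1}$ are links forming a walk from $v$ to the tail of $z_k$. The *value* of the route is

$$\sum_{i=1}^kq_{z_1}\cdots q_{z_{i-1}}\,p_{z_i}\ln w(z_i).\tag{4}$$

Let $\mathrm{val}$ be the $\mu$-average of the route values, and let $\mathrm{cost}=\sum_zp_zw(z)$.

**Lemma 3.4.** *There is a random routing scheme with $\mathbb E\,\mathrm{cost}\le4$ and $\mathbb E\,\mathrm{val}\ge\sum_v\mu(v)\gamma(v)-2$.*

*Proof.* The links are the events of $\bigcup_v\sigma_v$ other than $\bot$, with the order and weights of Section 3.1. For each $z\in\bigcup_v\sigma_v$, independently with probability $p_z$, create a stop of weight $w(z)$ at the tail of $z$. In particular, $\bot$ always gets a stop. By (3), $\mathbb E\,\mathrm{cost}\le4$.

Fix $v$ and list $\sigma_v$ as $z_1<\dots<z_L=\bot$. Write $p_j,q_j,s_j$ for $p_{z_j},q_{z_j},s(v,z_j)$. Put $a_j=\ln w(z_j)$ and

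$$\gamma_j=\mathbb E\min\{a_i+\ln(s_j/s_i):i\ge j,\ z_i\text{ tapped}\}.$$

Then $\gamma_1=\gamma(v)$ and $\gamma_L=a_L$. For $j<L$ let $\ell_j=\ln(1/q_j)$, and note that $q_j\ell_j\le p_j$. Dropping $i=j$ from the minimum gives

$$\gamma_j\le\gamma_{j+1}+\ell_j.\tag{5}$$

Conditioning on whether $z_j$ is tapped gives

$$\gamma_j\le p_ja_j+q_j(\gamma_{j+1}+\ell_j)\le p_j(a_j+1)+q_j\gamma_{j+1}.\tag{6}$$

Call $j$ *flat* if $\gamma_j\le a_j+1$. This condition is not random, and $L$ is flat. If $j$ is not flat, (6) implies

$$\gamma_j\le\gamma_{j+1}.\tag{7}$$

Let $N$ be the first flat index whose event received a stop. The route of $v$ is the walk of Lemma 3.1 to the tail of $z_N$, followed by that stop.

For $j\le N$, let $Q_j$ be the value of the final part of this route, consisting of its links of index at least $j$ and its stop. Let $D_j$ be the sum of $\ell_i$ over flat $i$ with $j\le i<N$. We show by downward induction that

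$$\gamma_j\le Q_j+1+D_j.$$

- For $j=N$, this holds because $N$ is flat and $Q_N=a_N$.
- If $j<N$ and $z_j$ is on the route, then $Q_j=p_ja_j+q_jQ_{j+1}$, and (6) gives the step.
- If $j<N$ and $z_j$ is not on the route, then $Q_j=Q_{j+1}$. Use (5) if $j$ is flat and (7) otherwise.

Finally, with sums over flat $i<L$,

$$\mathbb ED_1=\sum_i\ell_iq_i\Pr(N\ge i)\le\sum_ip_i\Pr(N\ge i)=\sum_i\Pr(N=i)\le1.$$

So $\mathbb EQ_1\ge\gamma(v)-2$, and averaging over $v$ finishes the proof. ∎

### 3.3 From Walks to a Tree

**Lemma 3.5.** *Every routing scheme satisfies $\Lambda^*\ln2\le\ln(4\,\mathrm{cost})-\mathrm{val}$.*

*Proof.* We first merge routes that share an element. The merged routes may still cross or form cycles in $G$. We then adjust the weights so that cycles bring no advantage.

**Step 1: merging routes.** Discard the elements that lie on no route. Put $R(z)=\ln w(z)$ for each stop, and process the links in decreasing order. Among the elements that directly follow a link $z$ on some route, let $z^+$ be one maximizing $R$, and put

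$$R(z)=p_z\ln w(z)+q_zR(z^+).$$

By induction, $R(z)$ is at least the value of any final part of a route that begins with $z$.

Replace each route by the one that has the same first element and then follows $z\mapsto z^+$. No route loses value. Again discard unused elements.

Let $\mu_z$ be the total mass of the nodes whose routes begin with $z$, and define

$$M(z)=\mu_z+\sum_{y:\,y^+=z}q_yM(y)>0.$$

Then $p_zM(z)$ is the coefficient of $\ln w(z)$ in the average of (4) over the new routes. In particular, $\sum_zp_zM(z)=1$. Put $B=\sum_zp_zM(z)\ln M(z)$. By Jensen's inequality,

$$\mathrm{val}\le B+\sum_zp_zM(z)\ln\frac{w(z)}{M(z)}\le B+\ln\mathrm{cost}.\tag{8}$$

**Step 2: monotone weights.** Process the links in increasing order, and then the stops. Define

$$W(z)=\mu_z+\sum_{\substack{y^+=z\\y\text{ unmarked}}}W(y)+\sum_{\substack{y^+=z\\y\text{ marked}}}q_yM(y),$$

and *mark* $z$ if $W(z)>2q_zM(z)$. By induction, the contribution of each $y$ lies between $q_yM(y)$ and $2q_yM(y)$, so $M\le W\le2M$. Every stop is marked, and

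$$W(z^+)\ge W(z)\quad\text{for unmarked }z.\tag{9}$$

The quantity $\xi(z)=W(z)-q_zM(z)$ satisfies

$$\xi(z)=p_zM(z)+\sum_{\substack{y^+=z\\y\text{ unmarked}}}\xi(y).$$

Summing over all $z$ gives $\sum_{z\text{ marked}}\xi(z)=1$. A marked element has $W(z)<2\xi(z)$. Hence

$$\sum_{z\text{ marked}}W(z)\le2,\qquad\sum_zp_zW(z)\le2.\tag{10}$$

**Step 3: a forest in $G$.** For an arc $a$ that has a copy among the remaining links, let $W(a)$ be the largest value of $W$ on its copies. For a node $x$ that is the tail of a marked element, let $W(x)$ be the largest value of $W$ on such elements. Call these arcs and nodes *weighted*.

A *plan* is a finite walk along weighted arcs that ends at a weighted node. Its value is given by (4) with weights $W$, the last node acting as the stop. Let $U(x)$ be the supremum of the values of plans from $x$. Plan values are bounded above, and each route gives a plan. So $U$ is finite, and $W\ge M$ yields

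$$\sum_x\mu(x)U(x)\ge B.\tag{11}$$

Following $z,z^+,\dots$ to the first marked element, and ending at its tail, also gives a plan. By (9),

$$U(\text{tail of }z)\ge\ln W(z)\quad\text{for every element }z.\tag{12}$$

Splitting a plan at its first step shows that $U(x)$ is the maximum of the following finitely many numbers:

- $\ln W(x)$, if $x$ is weighted;
- $p_a\ln W(a)+q_aU(y)$, for each weighted arc $a=(x,y)$.

Call $x$ *terminal* if the first number attains the maximum. Call an arc $a=(x,y)$ *tight* if its number does.

We claim that every node $x$ can reach a terminal node along tight arcs. Let $P$ be the set of nodes reachable from $x$ in this way. Choose $y_1\in P$ maximizing $U$, and put $u=U(y_1)$. If $y_1$ is terminal, we are done. Otherwise a tight arc $a$ leaves $y_1$. Its head lies in $P$, so $u\le p_a\ln W(a)+q_au$, and therefore $\ln W(a)\ge u$.

Let $z_1$ be a copy of $a$ with $W(z_1)=W(a)$. Put $z_{i+1}=z_i^+$ until the first marked element $z_k$, and let $y_i$ be the tail of $z_i$. By (9) and (12), $U(y_i)\ge\ln W(z_i)\ge u$ for all $i$. If $i<k$ and $y_i\in P$, the arc $a_i$ underlying $z_i$ satisfies

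$$u\ge U(y_i)\ge p_{a_i}\ln W(a_i)+q_{a_i}U(y_{i+1})\ge u.$$

So $a_i$ is tight and $y_{i+1}\in P$. It follows that $y_k\in P$ and

$$u\ge U(y_k)\ge\ln W(y_k)\ge\ln W(z_k)\ge u.$$

Thus $y_k$ is terminal, which proves the claim.

For each nonterminal $x$, let $a_x$ be the first arc of a shortest tight path to a terminal node. The length of such a path decreases along each chosen arc. Hence the arcs $a_x$ form a spanning forest $Y$ whose roots are the terminal nodes.

**Step 4: the leakage of the forest.** Put $\omega(x)=W(x)$ for terminal $x$, and $\omega(x)=W(a_x)$ otherwise. Each component of $Y-\mathbf F$ has a unique *top*, which is a terminal node or a node $x$ whose arc $a_x$ is tapped. Let $C_x$ be the component of $x$, and let $x^*$ be its top.

The path from $x$ to its root uses tight arcs on distinct edges. Therefore $U(x)=\mathbb E\ln\omega(x^*)$. Moreover, by (10),

$$\mathbb E\,\frac{\omega(X^*)}{\mu(C_X)}=\sum_x\Pr(x\text{ is a top})\,\omega(x)=\sum_{x\text{ terminal}}W(x)+\sum_{x\text{ nonterminal}}p_{a_x}W(a_x)\le4.$$

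Jensen's inequality gives $\sum_x\mu(x)U(x)+\Lambda(Y)\ln2\le\ln4$. Combine this with (8), (11) and $\Lambda^*\le\Lambda(Y)$. ∎

### 3.4 The Bounds

**Proposition 3.6.** *For every prior $\mu$ and all $p_e\in[0,1]$, we have $\Lambda^*\ln2\le h+2+5\ln2$.*

*Proof.* The sets $\sigma_v$ do not depend on $\mu$ or $(p_e)$, so both sides are continuous in these parameters. We may therefore assume $\mu>0$ and $0<p_e<1$. Apply Lemma 3.5 to the random scheme of Lemma 3.4 and take expectations. By Jensen's inequality and Lemma 3.2,

$$\Lambda^*\ln2\le\ln16+2-\sum_v\mu(v)\gamma(v)\le h+2+5\ln2.\qquad∎$$

**Theorem 3.7.** *Let $\Pi$ be a deterministic OR algorithm on a connected graph $G$, with any target set and any prior $\mu$. Let $c_0=5+2\log\mathrm e$. If the edges are tapped independently, with arbitrary probabilities, then*

$$\mathbb E\,\Phi^\Pi(\mathbf F)\ge\Lambda^*-c_0.$$

*Moreover, for every integer $k\ge1$,*

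$$\frac1{m^k}\sum_{e_1,\dots,e_k\in E}\Phi^\Pi(\{e_1,\dots,e_k\})\ge\min_Y\frac1{m^k}\sum_{e_1,\dots,e_k\in E}H_Y(\{e_1,\dots,e_k\})-c_0-1,$$

*where $Y$ runs over spanning trees. In both cases, convergecast attains the first term on the right.*

*Proof.* The first inequality follows from (2) and Proposition 3.6.

For the second we use Poissonization. Let $g_\Pi(k)$ be the left-hand side, and let $g_Y(k)$ be the same quantity for convergecast on $Y$. The increment $g_\Pi(k+1)-g_\Pi(k)$ is the average entropy of the traffic on one random edge, given the traffic on $k$ other independently drawn edges. Conditioning reduces entropy, so $g_\Pi$ is concave and nondecreasing, with $g_\Pi(0)=0$. The same holds for $g_Y$.

Draw $N$ edges, where $N$ is Poisson with mean $k$. Each edge is then tapped independently with probability $1-\mathrm e^{-k/m}$. By concavity and the first inequality, some tree $Y$ satisfies

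$$g_\Pi(k)\ge\mathbb E\,g_\Pi(N)\ge\mathbb E\,g_Y(N)-c_0\ge g_Y(k)\Big(1-\frac{\mathbb E(k-N)_+}{k}\Big)-c_0.$$

Here $\mathbb E(k-N)_+=\frac12\mathbb E|N-k|\le\sqrt k/2$. Deleting $k$ edges from a tree leaves at most $k+1$ components, so $g_Y(k)\le\log(k+1)\le2\sqrt k$. The extra loss is thus at most 1. ∎

Lemma 3.1 also gives an explicit bound. Let $b(j)$ be the largest number of nodes in a ball of radius $j$ in $G$.

**Theorem 3.8.** *Let $\mu$ be uniform, and let each edge be tapped independently with probability $p=1-q>0$. Every deterministic OR algorithm satisfies*

$$\mathbb E\,\Phi^\Pi(\mathbf F)\ge\sum_{j\ge0}pq^j\log\frac n{b(j)}-\log\mathrm e.$$

*In particular, if all degrees are at most $\Delta$, where $\Delta\ge3$, then*

$$\mathbb E\,\Phi^\Pi(\mathbf F)\ge\log n-\frac qp\log(\Delta-1)-\log(3\mathrm e).$$

*Proof.* Let $Z_v$ be the first member of $S_v$, and let $J_v$ count the members of $\sigma_v$ before $Z_v$. Then $\Pr(J_v\ge j)\le q^j$. By Lemma 3.1, $v$ is within distance $J_v$ of the tail of $Z_v$.

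Fix $\mathbf F$ and a class $K_v=\{v_1,\dots,v_k\}$, listed by nondecreasing $J$. Its members share the same first tapped event. So $v_1,\dots,v_i$ lie in one ball of radius $J_{v_i}$, and

$$\sum_{i=1}^k\log b(J_{v_i})\ge\log k!\ge k\log(k/\mathrm e).$$

Summing over the classes and averaging gives

$$\mathbb E\log|K_X|\le\mathbb E\log b(J_X)+\log\mathrm e\le\sum_{j\ge0}pq^j\log b(j)+\log\mathrm e.$$

Since $h/\ln2=\log n-\mathbb E\log|K_X|$, the first claim follows from (2). For the second, use $b(j)\le3(\Delta-1)^j$ and $\sum_jjpq^j=q/p$. ∎

The term $j=0$ in Theorem 3.8 is the bound $p\log n$ of (1), and every other term of the sum is nonnegative.

## 4 Trade-off between Anonymity and Communication Complexity

Suppose the adversary learns only whether each message on a tapped edge is empty. The mutual information between $X$ and this observation is the *leakage with binary filter* of [12], written $\Psi^\Pi(F)$. For a uniform prior and a common probability $p$, Theorem 4.9 of [12] gives

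$$\mathbb E\,\Psi^\Pi(\mathbf F)\ge p\log\frac n{\alpha+1}$$

for deterministic algorithms that send at most $\alpha<n-1$ nonempty messages in every execution.

We restrict only the *idle traffic*, meaning the number of nonempty messages in $\eta_0$. This number is at most $\alpha$. For an integer $\kappa\ge0$, define

$$\Lambda^*_\kappa=\min_{Y,A}\ \mathbb E\,H_Y(\mathbf F\setminus A),$$

where $Y$ is a spanning tree and $A$ is a set of at most $\kappa$ of its edges.

**Theorem 4.1.** *Let $G$ be connected, let $\mu$ be any prior, and let the edges be tapped independently.*

*a) Every deterministic OR algorithm with idle traffic at most $\kappa$ has $\mathbb E\,\Psi^\Pi(\mathbf F)\ge\Lambda^*_\kappa-c_0$.*

*b) Some such algorithm has $\mathbb E\,\Psi^\Pi(\mathbf F)=\Lambda^*_\kappa$.*

*c) If $\mu$ is uniform and $p_e=p=1-q>0$ for all $e$, then every such algorithm has*

$$\mathbb E\,\Psi^\Pi(\mathbf F)\ge\sum_{j\ge0}pq^j\max\Big\{0,\ \log\frac n{(\kappa+1)b(j)}\Big\}-\log\mathrm e.$$

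*Proof.* For a), let $A_0$ be the set of edges carrying a nonempty message in $\eta_0$, so $|A_0|\le\kappa$. Outside $A_0$, an event deviates exactly when its message is nonempty. The filtered observation therefore determines the set $S_X$ defined by the tapped edges $\mathbf F\setminus A_0$. Apply Proposition 3.6 with $p_e$ replaced by 0 on $A_0$. For the resulting tree $Y$, take $A=A_0\cap E(Y)$.

For b), take an optimal pair $(Y,A)$ and run convergecast on $Y$. Always send the upward bit on the edges of $A$. Encode every other 0, including those of the final broadcast, by silence. The idle traffic is $|A|$. The filtered traffic on $A$ is the same for all initiators, and each other tree edge reveals exactly which side contains $X$.

For c), repeat the proof of Theorem 3.8 with the tapped set $\mathbf F\setminus A_0$, letting $J_v$ count only events outside $A_0$. It suffices to show that, for any node $x$, at most $(\kappa+1)b(j)$ nodes can reach $x$ using at most $j$ edges outside $A_0$.

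Give the edges of $A_0$ length 0 and all other edges length 1, and take a shortest-path tree rooted at $x$. Deleting its edges in $A_0$ leaves at most $\kappa+1$ rooted subtrees. Each node in question is within $j$ edges of the root of its subtree. So the proof goes through with $\min\{n,(\kappa+1)b(j)\}$ in place of $b(j)$. ∎

## 5 Discussion

### 5.1 Tightness of Our Bounds

We have not optimized $c_0$. However, it cannot be replaced by a quantity tending to zero with $n$, even in the original setting of [12].

**Theorem 5.1.** *For every $p\in(0,1)$ there is $\varepsilon_p>0$ with the following property. There are arbitrarily large connected graphs on which, with uniform prior and independent tapping probability $p$, some deterministic OR algorithm has $\mathbb E\,\Phi^\Pi(\mathbf F)\le\Lambda^*-\varepsilon_p$.*

*Proof.* Put $q=1-p$ and choose $r$ with $(1+q)(1-q^r)>1$. Let $G_0$ be a 5-cycle on the nodes $z,y,b,t,c$, in this order, together with a path of length $r$ from $z$ to a new node $x$. Let $Y_0=G_0-zy$.

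Split $z$ into two copies. One keeps the edge $zy$ and the input of $z$. The other keeps the remaining edges and has input 0. This turns $G_0$ into a tree $Y'$ with the same edge set. Node $z$ can simulate both copies, so convergecast on $Y'$ is an OR algorithm on $G_0$ with expected leakage $\Lambda(Y')$.

First let the prior $\mu_0$ put mass $\delta$ on each of $x$ and $y$, and the rest on $t$. As $\delta\to0$, every spanning tree $Y$ of $G_0$ has

$$\Lambda(Y)=\big(2-q^{d_Y(x,t)}-q^{d_Y(y,t)}\big)\,\delta\log\frac1\delta+O(\delta).$$

Only $Y_0$ attains both minimum distances, $r+2$ and $2$. Fix a small rational $\delta>0$ for which $Y_0$ is the unique best spanning tree. Under $\mu_0$ we have $\Lambda(Y')=\Lambda(Y_0)$, since $Y'$ is $Y_0$ with an extra leaf of mass zero.

Next let $\mu_\theta$ be $(1-\theta)\mu_0$ plus mass $\theta$ at $z$. For each of these trees, $\Lambda$ changes by $\rho\,\theta\log(1/\theta)+O(\theta)$. Here $\rho$ is the probability that the component of the new mass contains none of $x,y,t$. For $Y'$ we have $\rho=1-q$. For $Y_0$ we have

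$$\rho=(1-q^2)(1-q^r)>1-q.$$

So for a small rational $\theta>0$, the tree $Y'$ beats every spanning tree of $G_0$ by at least some $\varepsilon>0$.

Finally, we make the prior uniform. For a large common denominator $N$ of the masses, attach $N\mu_\theta(v)$ leaves to each node $v$. In $Y'$, the leaves of $z$ go to the copy holding its input. The spanning trees of the new graph are those of $G_0$ with all the leaves attached.

Let $\mathcal L$ be the set of new leaves whose edges are tapped. By the chain rule, the entropy of the components of each tree is a sum of two terms. The first is the entropy of the partition into $V\setminus\mathcal L$ and the singletons of $\mathcal L$, and does not depend on the tree. The second is $1-|\mathcal L|/n$ times the component entropy of the original tree under a prior $\nu$. This $\nu$ is the uniform distribution on $V\setminus\mathcal L$, with the mass of each new leaf moved to its neighbor.

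As $N\to\infty$, we have $1-|\mathcal L|/n\to q$ and $\nu\to\mu_\theta$ in probability. The second term is bounded and continuous in these quantities. Hence the expected advantage of $Y'$ is eventually at least $\varepsilon_p=q\varepsilon/2$. ∎

### 5.2 Other Issues

**Randomized Algorithms.** Determinism is necessary in Theorem 3.7. Chaum's DC-net [5], run modulo $n+1$ with pads exchanged over the edges, computes OR. It hides the initiator whenever the untapped edges form a connected spanning subgraph. On the complete graph, with a uniform prior and fixed $p\in(0,1)$, its expected leakage therefore tends to zero, while $\Lambda^*\ge p\log n$ by (1).

**Small Leakage.** Our error is additive, so the bound $\Lambda^*-c_0$ says nothing when $\Lambda^*\le c_0$. The bounds (1) remain useful in that range.

**Finding the Tree.** The proof converts a given algorithm into a nearly as good tree. It does not give an efficient way to find a nearly optimal tree from $G$ alone. We leave this open, along with the best value of $c_0$.
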